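# Kernel density estimation for Gaussian subordinated sequences without mixing: sharp bandwidth conditions and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a stationary Gaussian sequence with correlations $r(n)$ be observed through an instantaneous filter. Under assumptions that include $r(n)\to0$, Ho (1996) showed that the kernel density estimator has the same normal limit as for independent data if its bandwidth satisfies $h\sum_{n\le N}|r(n)|\to0$. We determine what remains true if one knows only that $\sum_{n\le N}|r(n)|=O(R(N))$, with $R$ nondecreasing and regularly varying of index in $(0,1)$. We work at a regular value of the filter, with a bounded, nonnegative, compactly supported kernel and with $h\to0$, $Nh\to\infty$. The usual normal limit holds for all such sequences if and only if $hR(N/h)=O(1)$. The estimator is consistent for all of them if and only if $R(N/h)=O(N)$. Each of them admits some bandwidth giving the usual limit if and only if $R(N)=O(\sqrt N)$. For the class of ergodic sequences with $1-|r(n)|\ge\psi(n)^2$, $\psi$ nonincreasing, this last property holds if and only if $\int_1^\infty dt/(t^2\psi(t))<\infty$.

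*Keywords:* Long-range dependence; Kernel density estimator; Central limit theorem; Rigid Gaussian sequence; Integral test

*AMS classification:* Primary 62G07, 60F05; secondary 60G10, 60G15

## 1. Introduction

A kernel estimator uses only the observations that fall in a short window. It therefore often behaves under dependence as it does for independent data (Castellana and Leadbetter, 1986; Wu and Mielniczuk, 2002). This paper asks how far that principle extends for functions of a Gaussian sequence. Let $X=\{X_n\}$ be stationary and Gaussian, with mean zero, variance one and correlations $r(n)$. We observe $Y_n=G(X_n)$ and estimate the density $f$ of $Y_n$ at $y$ by

$$\hat f_N(y)=\frac1{Nh}\sum_{n=1}^N K\Big(\frac{y-Y_n}{h}\Big),\qquad h=h(N).$$

We say that the *classical limit* holds if

$$Z_N(y):=\sqrt{Nh}\,\big(\hat f_N(y)-E\hat f_N(y)\big)\xrightarrow{d}\mathcal N\Big(0,\ f(y)\int K^2\Big).\tag{1.1}$$

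Put $D(x)=\sum_{|n|\le x}|r(n)|$. Theorem 3 of Ho (1996) gives (1.1), whatever the Hermite rank, when $Nh\to\infty$ and

$$h\,D(N)\to0.\tag{1.2}$$

Thus long memory can be offset by narrowing the window. Such bandwidths exist exactly when $D(N)=o(N)$, which is the condition for $X$ to be ergodic (Maruyama, 1949). However, Ho also assumes that the joint densities are uniformly bounded and that $r(n)\to0$, that is, that $X$ is mixing. Each of these two assumptions excludes *rigid* sequences, for which $\limsup|r(n)|=1$. A rigid sequence can be ergodic, and its $D(N)$ can grow slowly.

We find the exact cost of removing both assumptions. If $D=O(R)$ with $R$ regularly varying of index in $(0,1)$, then (1.2) must be replaced by

$$h\,R(N/h)=O(1).\tag{1.3}$$

Lags beyond the sample size enter for the following reason. If $X_q-X_0$ has size $h$ for some $q<N$, then visits to the window tend to repeat. By the triangle inequality, the correlation is then high at about $1/h$ multiples of $q$, and the sum up to $N/h$ detects them.

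Once $R(N)/\sqrt N$ is unbounded, there is a sequence for which no bandwidth gives (1.1), and narrow bandwidths may even destroy consistency. We also ask how quickly $|r(n)|$ may return to one in an ergodic sequence before all bandwidths can fail. The answer is an integral test.

The closest earlier result is Ho's theorem. Csörgő and Mielniczuk (1995) treat the same model when long memory dominates. Later central limit theorems assume a linear structure (Wu and Mielniczuk, 2002; Wang and Woodroofe, 2012), weak dependence with bounded pair densities (Bardet et al., 2008), or mixing (Zhao and Lin, 2013). These assumptions do not cover rigid sequences. For general ergodic sequences, kernel estimators can be inconsistent (Györfi and Lugosi, 1992), and no density estimator is universally consistent (Adams and Nobel, 1998). We know of no earlier sharp thresholds for non-mixing Gaussian sequences.

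Several of our tools are borrowed. Sums of $(1-r^2)^{-1/2}$ are the discrete form of Berman's (1969) criterion for local times. Nualart and Peccati (2005) prove normal limits for Gaussian functionals by a time change. Successive products of positive definite functions are a standard source of rigid sequences (see Bergelson et al., 2014). Lemma 3 is modelled on degeneracy criteria for cascades and trees (Kahane and Peyrière, 1976; Lyons, 1992).

Section 2 states the results, and Section 3 proves them.

## 2. Main theorems

The kernel $K$, the Borel filter $G$ and the point $y$ are fixed throughout. We always assume the following.

**(A1)** $K$ is nonnegative, bounded and compactly supported, and $\int K=1$.

**(A2)** Every *bandwidth sequence* satisfies $h(N)\to0$ and $Nh(N)\to\infty$.

**(A3)** The point $y$ is a *regular value* of $G$. By this we mean that, for some open interval $V\ni y$, the set $G^{-1}(V)$ is a nonempty finite union of disjoint bounded open intervals. Each is mapped by $G$ onto $V$ as a $C^1$ diffeomorphism, with $|G'|$ bounded away from zero and infinity.

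Under (A3), $Y_n$ has a continuous positive density $f$ on $V$. If $G$ is $C^1$ with finitely many critical points, all but finitely many points of its range are regular values.

Define

$$\gamma_h(r)=|r|\min\Big\{1,\frac{h}{\sqrt{1-r^2}}\Big\},\qquad \eta_N(h)=\sum_{n=1}^N\gamma_h(r(n)),$$

with $\gamma_h(\pm1)=1$. The positive results rest on the following criterion, which involves only pairs of observations.

**Proposition 1.** *For every stationary Gaussian $X$ and all small $h$,*

$$\operatorname{Var}\hat f_N(y)\le C\,\frac{1+\eta_N(h)}{Nh}.\tag{2.1}$$

*If $\eta_N(h(N))\to0$, then (1.1) holds. It holds jointly at any finite set of regular values, with independent limits.*

**Remark 1.** If $\sup_{n\ge1}|r(n)|<1$, then $\eta_N(h)\le ChD(N)$, and (1.2) suffices. This is the case when $r(n)\to0$. Moreover, Ho's conditions (C1) and (C2) make every $y$ with $f(y)>0$ regular, since a critical point of a $C^1$ filter would make $f$ locally unbounded. Proposition 1 therefore contains Ho's Theorem 3.

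**Definition.** Let $R:[1,\infty)\to[1,\infty)$ be nondecreasing and regularly varying with index $\beta\in(0,1)$. Write $\mathcal X(R)$ for the class of sequences $X$ with $D(N)=O(R(N))$. All its members are ergodic.

Let $\psi:(0,\infty)\to(0,1]$ be nonincreasing. Write $\mathcal Y(\psi)$ for the class of ergodic sequences $X$ with $1-|r(n)|\ge\psi(n)^2$ for all $n\ge1$, and put

$$\Psi(x)=\int_x^\infty\frac{dt}{t^2\psi(t)}.$$

**Proposition 2.** (A) *If $X\in\mathcal X(R)$, then*

$$\sup_{N\ge1}\frac{\eta_N(h)}{hR(N/h)}\to0\qquad\text{as }h\to0.$$

(B) *If $X\in\mathcal Y(\psi)$, then $\eta_N(h)\le CNh\,\Psi(N/D(N))$.*

**Theorem 1.** (a) *A bandwidth sequence gives the classical limit for every $X\in\mathcal X(R)$ if and only if it satisfies (1.3). If it does not, there is $X\in\mathcal X(R)$ for which $|Z_N(y)|\to\infty$ in probability along a subsequence.*

(b) *If $R(N)=O(\sqrt N)$, then every $X\in\mathcal X(R)$ has a bandwidth sequence giving the classical limit. Otherwise there is a single $X\in\mathcal X(R)$ such that, for every bandwidth sequence, $|Z_N(y)|\to\infty$ in probability along some subsequence.*

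**Theorem 2.** *A bandwidth sequence gives $\hat f_N(y)\to f(y)$ in probability for every $X\in\mathcal X(R)$ if and only if*

$$R(N/h)=O(N).\tag{2.2}$$

*If (2.2) fails, there is $X\in\mathcal X(R)$ with $\limsup_N P(\hat f_N(y)=0)=1$.*

**Theorem 3.** (a) *Suppose $\Psi(1)<\infty$ and $X\in\mathcal Y(\psi)$. There are bandwidth sequences with $Nh\,\Psi(N/D(N))\to0$, and each of them gives the classical limit.*

(b) *Suppose $\Psi(1)=\infty$. There are $X\in\mathcal Y(\psi)$ and $N_k\to\infty$ such that, for every bandwidth sequence and every $M$,*

$$\liminf_{k\to\infty}P\big(|Z_{N_k}(y)|>M\big)\ge\tfrac12 .$$

**Example 1.** Let $R(N)=N^\beta$ and $h=N^{-\gamma}$, with $0<\gamma<1$. For mixing sequences, (1.2) gives the classical limit when $\gamma>\beta$, and (2.1) gives consistency for every $\gamma$. Over the whole of $\mathcal X(R)$,

$$\text{classical limit}\iff\gamma\ge\frac{\beta}{1-\beta},\qquad\quad \text{consistency}\iff\gamma\le\frac{1-\beta}{\beta}.$$

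At $\beta=1/2$, every sequence has a bandwidth giving the classical limit, but no bandwidth serves them all. If $\beta\ge(\sqrt5-1)/2$, then every bandwidth sequence with $hN^\beta\to0$ violates (2.2). In that range, each bandwidth that guarantees (1.2) over the class is inconsistent for some member of it.

**Example 2.** For constant $\psi$, the condition in Theorem 3(a) is exactly (1.2). If $\psi(t)=t^{-1}(\log t)^a$ for large $t$, then every member of $\mathcal Y(\psi)$ has a bandwidth giving the classical limit if and only if $a>1$.

**Remark 2.** The counterexamples act along subsequences, and they may depend on $K$, $G$ and $y$. Those in Theorems 1 and 3 rule out the norming $\sqrt{Nh}$; we make no claim about other normings. Like Ho's Theorem 3, our sufficient conditions make no use of the Hermite rank.

## 3. Proofs

Constants $C,c>0$ do not depend on $N$, on $h$ or on the stage of a construction. The norms $\|\cdot\|_p$ refer to Lebesgue measure. We write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density and $\phi=\phi_1$.

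Let $x_1,\dots,x_p$ be the preimages of $y$, and put $g(x)=K((y-G(x))/h)$. There are $C_0$ and $h_0\le1$ such that, for $h\le h_0$, the function $g$ vanishes outside

$$I_h=\bigcup_{j=1}^p[x_j-C_0h,\ x_j+C_0h],$$

and

$$Eg(X_0)\ge hf(y)/2,\qquad \operatorname{Var}g(X_0)\ge ch.\tag{3.1}$$

Also $Eg(X_0)/h\to f(y)$ and $Eg(X_0)^2/h\to f(y)\int K^2$ as $h\to0$.

We need Proposition 1 for triangular arrays.

**Lemma 1.** *Let $(X_1,\dots,X_N)$ be a centered Gaussian vector with unit variances and correlations $r_{ij}$, and let $h\le1$. Let $u$ be a Borel function with $|u|\le C$ that vanishes outside a bounded number of intervals of length at most $Ch$. All of these may vary with $N$. Put*

$$S=\sum_i u(X_i),\qquad \eta=\max_i\sum_{j\ne i}\gamma_h(r_{ij}).$$

*Then $\operatorname{Var}S\le CNh(1+\eta)$. If $h\to0$, $Nh\to\infty$, $\eta\to0$ and $Eu(X_1)^2/h\to\sigma^2$, then $(S-ES)/\sqrt{Nh}\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

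**Proof.** Let $(U,U')$ be a centered Gaussian pair with common variance in $[1/2,1]$ and correlation $r$. For $|r|<1$, its density $p_r$ satisfies

$$\sup p_r\le\frac{C}{\sqrt{1-r^2}},\qquad \sup|p_r-p_0|\le\frac{C|r|}{\sqrt{1-r^2}}.\tag{3.2}$$

The second bound follows by differentiating in $r$ when $|r|\le1/2$, and from the first bound otherwise.

We also use Gebelein's (1941) inequality $|\operatorname{Cov}(F(U),F(U'))|\le|r|\operatorname{Var}F(U)$. By the Wiener chaos expansion, it holds as well for a functional $F$ of two Brownian motions with correlation $r$. Combining it with (3.2) gives

$$|\operatorname{Cov}(F(U),F(U'))|\le Ch\gamma_h(r)\quad\text{whenever }\|F\|_\infty\le C,\ \|F\|_1\le Ch.\tag{3.3}$$

This proves the variance bound.

For the limit theorem, write $X_i=B_i(1)$, where $B$ is a Brownian motion with $d\langle B_i,B_j\rangle=r_{ij}\,dt$. Choose $A=A_N\to\infty$ with $A\eta\to0$ and $Ah\to0$. Put $\tau=A^2h^2$ and $u_v=u*\phi_{\sqrt v}$. Young's inequality and the heat equation give

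$$\|u_\tau\|_2^2\le Ch/A,\qquad \int_0^\tau\|u_v'\|_2^2\,dv=\|u\|_2^2-\|u_\tau\|_2^2\le Ch.\tag{3.4}$$

The $Ah$-neighborhood of the intervals carrying $u$ has measure at most $CAh$. The integral of $|u_v'|$ outside it is at most $2\|u\|_1\phi_{\sqrt v}(Ah)\le C/A$. Hence $\|u_v'\|_1^2\le CAh\|u_v'\|_2^2+C/A^2$, and

$$\int_0^\tau\|u_v'\|_1^2\,dv\le CAh^2.\tag{3.5}$$

By (3.3) and (3.4), the sum $S^0=\sum_iu_\tau(B_i(1-\tau))$ has variance at most $CNh(A^{-1}+\eta)=o(Nh)$. Its mean is $ES$. By Itô's formula, $S-S^0$ is the terminal value of a continuous martingale with quadratic variation

$$\sum_iV_i+\sum_{i\ne j}r_{ij}\int_0^\tau u_v'(B_i(1-v))\,u_v'(B_j(1-v))\,dv,\tag{3.6}$$

where $V_i=\int_0^\tau u_v'(B_i(1-v))^2\,dv$.

Each integral in (3.6) has expected absolute value at most $CAh^2(1-r_{ij}^2)^{-1/2}$, by (3.2) and (3.5). This expectation is also at most $Ch$, by (3.4) and the Cauchy–Schwarz inequality. So the second sum in (3.6) has expected absolute value at most $CANh\eta=o(Nh)$.

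Next, $EV_i=Eu(X_i)^2-Eu_\tau(B_i(1-\tau))^2=h(\sigma^2+o(1))$. Since $V_i$ is the quadratic variation of a bounded martingale, the Burkholder–Davis–Gundy inequality gives $EV_i^2\le CEV_i\le Ch$. Thus $|\operatorname{Cov}(V_i,V_j)|\le C|r_{ij}|h$.

For a second bound, write $V_i=F(B_i(1-\tau),\omega_i)$, where $\omega_i$ is the path of increments of $B_i$ after time $1-\tau$. Here $F\ge0$, and (3.4) gives $\int F(x,\omega)\,dx\le Ch$ for every $\omega$. Put

$$\bar F(\omega)=\int F(x,\omega)\phi_{\sqrt{1-\tau}}(x)\,dx\le Ch .$$

Condition on $(\omega_i,\omega_j)$ and use (3.2), then Gebelein's inequality. This gives

$$|\operatorname{Cov}(V_i,V_j)|\le|\operatorname{Cov}(\bar F(\omega_i),\bar F(\omega_j))|+\frac{C|r_{ij}|h^2}{\sqrt{1-r_{ij}^2}}\le\frac{C|r_{ij}|h^2}{\sqrt{1-r_{ij}^2}}.$$

The two bounds yield $\operatorname{Var}\sum_iV_i\le CNh(1+\eta)$. Therefore (3.6), divided by $Nh$, tends to $\sigma^2$ in probability. The Dambis–Dubins–Schwarz time change completes the proof. □

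**Proof of Proposition 1.** Apply Lemma 1 to linear combinations of the functions $K((y_i-G(\cdot))/h)$. For distinct $y_i$ and small $h$, their products vanish. Since $\eta\le2\eta_N(h)$, the claims follow by the Cramér–Wold device. □

To prove Proposition 2, put

$$\delta(n)=\min_\pm\big(E(X_n\pm X_0)^2\big)^{1/2}=\sqrt{2(1-|r(n)|)}.$$

The function $\delta$ is even and subadditive, and

$$\gamma_h(r(n))\le\sqrt2\,|r(n)|\min\{1,h/\delta(n)\}.\tag{3.7}$$

Let $\nu_N(\varepsilon)$ be the number of $n\in\{1,\dots,N\}$ with $\delta(n)\le\varepsilon$.

**Lemma 2.** *Suppose $D(N)=o(N)$. For each $m\ge1$ there is $\varepsilon_m\in(0,1/8]$ such that*

$$\nu_N(\varepsilon)\le\frac{32}{m}\,\varepsilon D(N/\varepsilon)\qquad(N\ge1,\ 0<\varepsilon\le\varepsilon_m).$$

**Proof.** The claim is trivial if $\inf_{n\ge1}\delta(n)>0$, so suppose the infimum is zero. It is not attained, because $D(N)=o(N)$. Hence every ball $\mathcal B_a=\{n\in\mathbb Z:\delta(n)\le a\}$ with $a>0$ is infinite.

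Call a set *separated* if $\delta(b-b')>1/4$ for any two distinct members. We claim that $\mathcal B_{1/2}$ has arbitrarily large separated subsets. The argument is the one used in Weil's lemma on monothetic groups. If the claim fails, take a finite maximal separated set $F\subset\mathcal B_{1/2}$. Choose $b_0\in\mathcal B_{1/4}$ with $b_0>\max_{b\in F}|b|$. For $n\in\mathcal B_{1/2}$, maximality gives $b\in F$ with $\delta(n-b)\le1/4$. Then $n-b+b_0$ lies in $\mathcal B_{1/2}\cap(n,n+2b_0)$. So $\mathcal B_{1/2}$ has bounded gaps in the positive integers. Since $|r|\ge7/8$ on it, this contradicts $D(N)=o(N)$.

Now fix separated points $b_1,\dots,b_m\in\mathcal B_{1/2}$. For $\varepsilon\le1/8$, put $\mathcal E=\mathcal B_\varepsilon\cap[0,N]$ and $l=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$. Finite nonempty sets of integers satisfy $|A+A'|\ge|A|+|A'|-1$. So the $l$-fold sumset $l\mathcal E$ has at least $l\nu_N(\varepsilon)$ elements. It lies in $\mathcal B_{1/8}\cap[0,lN]$.

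The $m$ translates $b_i+l\mathcal E$ are therefore disjoint and contained in $\mathcal B_{5/8}$, where $|r|>1/2$. For small $\varepsilon$, they lie in $[-N/\varepsilon,N/\varepsilon]$ for every $N\ge1$. Hence $D(N/\varepsilon)\ge ml\nu_N(\varepsilon)/2$. □

**Proof of Proposition 2.** (A) Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give

$$c\,\frac xz\le\frac{R(x)}{R(z)}\le C\Big(\frac xz\Big)^{\beta/2}\qquad(1\le x\le z).\tag{3.8}$$

Fix $m$ and let $h\le\varepsilon_m$. Let $J$ be the largest integer with $2^Jh\le\varepsilon_m$. Split the lags according to the dyadic size of $\delta(n)/h$. By (3.7), Lemma 2 and (3.8),

$$\begin{aligned}\eta_N(h)&\le\frac{ChD(N)}{\varepsilon_m}+C\sum_{j=0}^J2^{-j}\nu_N(2^jh)\\&\le\frac{ChR(N)}{\varepsilon_m}+\frac{Ch}{m}\sum_{j=0}^JR\Big(\frac N{2^jh}\Big)\le C\Big(\frac{h^{\beta/2}}{\varepsilon_m}+\frac1m\Big)hR(N/h).\end{aligned}$$

Here $C$ does not depend on $m$. Let $h\to0$ and then $m\to\infty$.

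(B) The lags with $|r(n)|\le1/2$ contribute at most $ChD(N)$. This is within the asserted bound, since $\Psi(x)\ge1/x$.

There are at most $D(N)$ other lags. List them as $n_1,n_2,\dots$ in increasing order of $\delta$. Two of $0,n_1,\dots,n_i$ differ by some $d$ with $1\le d\le N/i$, so $2\delta(n_i)\ge\delta(d)\ge\psi(N/i)$. These lags thus contribute at most

$$Ch\sum_{i\le D(N)}\frac1{\psi(N/i)}\le Ch\int_0^{D(N)}\frac{dv}{\psi(N/v)}=CNh\,\Psi(N/D(N)).\qquad\square$$

The counterexamples use two constructions.

*Passage to a limit.* We shall choose correlation functions $\rho_k$, whose finite covariance matrices are all nonsingular, and sample sizes $N_k\uparrow\infty$. At each stage, $\rho_{k+1}$ can be made arbitrarily close to $\rho_k$ on $\{0,\dots,N_k\}$. We make it so close that the two Gaussian laws of $(X_1,\dots,X_{N_k})$ are within $2^{-k}$ in total variation. Then $\rho_k$ converges pointwise to a correlation function $r$. The laws of $(X_1,\dots,X_{N_k})$ under $r$ and $\rho_k$ are within $2^{1-k}$. It is therefore enough to study the sample of size $N_k$ under $\rho_k$.

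*Tapered periodization.* Fix a smooth positive definite function $w:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $w(0)=1$. Then $1-w(t)\le Ct^2$. Let $\rho\ge0$ be a correlation function that vanishes for $|n|>s$, where $s\ge1$. For an integer $q>2s$ and a real $T\ge q$, put

$$\rho'(n)=w(n/T)\sum_{j\in\mathbb Z}\rho(n+jq).\tag{3.9}$$

The sum is positive definite, because its discrete Fourier coefficients are positive multiples of values of the spectral density of $\rho$. So $\rho'$ is again a nonnegative, finitely supported correlation function. Its spectral density is a nonzero trigonometric polynomial, so its covariance matrices are nonsingular. Also $\rho'\to\rho$ pointwise as $q\to\infty$.

Suppose $D_\rho(x)\le R(x)$ for $x\ge1$, and put $a=\sum_n\rho(n)$. For $x\le q/2$ we have $D_{\rho'}(x)\le D_\rho(x)$. For $x\ge q/2$, (3.8) gives

$$D_{\rho'}(x)\le\frac{6a\min(x,T)}q\le Ca\,\frac{T}{qR(T)}\,R(x).$$

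Consequently $D_{\rho'}\le R$ holds eventually along any sequence of parameters with

$$q\to\infty,\qquad \frac T{qR(T)}\to0.\tag{3.10}$$

We start from $\rho_0(n)=1\{n=0\}$ and apply (3.9) repeatedly, each time going far enough along a sequence satisfying (3.10). The limit then belongs to $\mathcal X(R)$.

**Proof of Theorem 1.** Sufficiency in (a) follows from Propositions 1 and 2(A).

Suppose $R(N)=O(\sqrt N)$. Proposition 2(A) gives $\eta_N(h)\le\omega(h)\sqrt{Nh}$ for a positive nondecreasing $\omega$ with $\omega(0+)=0$. The choice $Nh=\min\{\sqrt N,\ 1/\omega(N^{-1/2})\}$ proves the first half of (b).

Both negative assertions follow from one claim.

*Let $0<h_*(N)\le1$ and $\limsup h_*R(N/h_*)=\infty$. There is $X\in\mathcal X(R)$ such that, for every bandwidth sequence with $h\ge h_*$ eventually, $|Z_N(y)|\to\infty$ in probability along a subsequence.*

For (a), take $h_*=\min(h,1)$. For (b), take $h_*=1/N$, and note that $R(N^2)/N$ is then unbounded.

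We first record a continuity estimate. If $h\le h_0$ and the standard normal pair $(U,U')$ has correlation at least $1-C(h/\Lambda)^2$, then

$$E(g(U)-g(U'))^2\le h\,\epsilon(\Lambda),\qquad \epsilon(\Lambda)\to0\ \text{ as }\Lambda\to\infty,\tag{3.11}$$

where $\epsilon$ does not depend on $h$. To prove this, take a Lipschitz $\tilde K$ supported in the smallest interval containing the support of $K$, and define $\tilde g$ accordingly. Then $E(g-\tilde g)^2(U)\le Ch\|K-\tilde K\|_2^2$. The function $\tilde g$ has Lipschitz constant $C_{\tilde K}/h$, and we may assume that it vanishes outside $I_h$. Conditioning on $U$ gives $E[(U-U')^2;\,U\in I_h]\le Ch^3/\Lambda^2$. So the left side of (3.11) is at most $Ch(\|K-\tilde K\|_2^2+C_{\tilde K}^2\Lambda^{-2})$, which proves (3.11).

Let $(m_k)$ take every integer value $m\ge2$ infinitely often. At stage $k$, write $m=m_k$, and let $\rho_{k-1}$ vanish for $|n|>s$. We choose $\Lambda\ge1$ large. We then choose $N=N_k$ large, along a subsequence on which $h_*R(N/h_*)\to\infty$. Obtain $\rho_k$ from $\rho_{k-1}$ by (3.9), with

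$$q=\lfloor N/m\rfloor,\qquad T=\Lambda N/h_*(N).$$

Condition (3.10) holds, since $T/(qR(T))\le2m\Lambda/(h_*R(N/h_*))$.

Work under $\rho_k$, with any $h\in[h_*(N),h_0]$, and put

$$S_j=\sum_{n=1}^{q-s}\big(g(X_{n+jq})-Eg(X_0)\big),\qquad0\le j<m.$$

The vectors $(X_{n+jq})_{0\le j<m}$, for $1\le n\le q-s$, form an $s$-dependent sequence. The correlation of $X_n$ and $X_{n+jq}$ is $w(jq/T)\ge1-C(h/\Lambda)^2$. By (3.11),

$$E(S_j-S_0)^2\le(2s+1)\,qh\,\epsilon(\Lambda).$$

At most $m(s+1)$ observations appear in no $S_j$. So we can choose $\Lambda$ and then $N$ to ensure, uniformly in $h$, that

$$\Big[E\Big(Z_N(y)-\frac{mS_0}{\sqrt{Nh}}\Big)^2\Big]^{1/2}\le m\sqrt{(2s+1)\epsilon(\Lambda)}+\frac{Cm(s+1)}{\sqrt N}\le\frac1k.\tag{3.12}$$

With $\bar\rho=\max_{n\ne0}\rho_{k-1}(n)<1$, we also require

$$2sq^{-1/2}(1-\bar\rho^2)^{-1/2}\le1/k,\qquad s^2q^{-1/4}\le1/k.\tag{3.13}$$

This completes the construction.

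Now take a bandwidth sequence with $h\ge h_*$ eventually. Fix $m$ and let $k\to\infty$ through the stages with $m_k=m$. Then $qh\to\infty$. There are two cases.

If $h\le q^{-1/2}$, the vector $(X_1,\dots,X_{q-s})$ has $\eta\le1/k$ by (3.13). Lemma 1 shows that $S_0/\sqrt{qh}$ has the normal limit in (1.1).

If $h>q^{-1/2}$, we use $\rho_k\ge0$. By the Hermite expansion, the terms of $S_0$ have nonnegative covariances, so $\operatorname{Var}S_0\ge cqh$. A sum of centered $s$-dependent variables $\zeta_i$ with total variance one is within $Cs^2\sum E|\zeta_i|^3$ of $\mathcal N(0,1)$ in Kolmogorov distance (Chen and Shao, 2004). For the standardized $S_0$, this bound is at most $Cs^2(qh)^{-1/2}\le C/k$.

Combining the cases, $S_0/\sigma_k\xrightarrow{d}\mathcal N(0,1)$ for some $\sigma_k\ge c\sqrt{qh}$. Since $m\sigma_k/\sqrt{Nh}\ge c\sqrt m$, (3.12) gives

$$\liminf_{N\to\infty}P(|Z_N(y)|\le M)\le CM/\sqrt m$$

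for the limiting sequence $X$ and every $M>0$. As $m$ is arbitrary, the claim follows. □

**Proof of Theorem 2.** By (2.1) and Proposition 2(A),

$$\operatorname{Var}\hat f_N(y)\le \frac C{Nh}+o\Big(\frac{R(N/h)}N\Big).$$

Since $E\hat f_N(y)\to f(y)$, condition (2.2) is sufficient.

Suppose that (2.2) fails. At stage $k$, take $N=N_k$ far along a subsequence on which $R(N/h)/N\to\infty$. Apply (3.9) with

$$q=\lceil1/(kh)\rceil,\qquad T=N/h.$$

Then $T/(qR(T))\le kN/R(N/h)$, so (3.10) holds.

Under $\rho_k$, consecutive variables $U,U'$ in one residue class modulo $q$ have correlation at least $1-C(q/T)^2$. Their sum and difference are independent, and their sum has a bounded density. So a given point lies between $U$ and $U'$ with probability at most $CE|U-U'|\le Cq/T$.

A residue class can visit $I_h$ only by starting there or by crossing one of the endpoints of $I_h$. The probability that it does so by time $N$ is at most $Ch+C(N/q)(q/T)\le Ch$. Summing over the classes gives

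$$P(\hat f_N(y)\ne0)\le Cqh\le C(1/k+h),$$

which tends to zero as $k\to\infty$. □

For Theorem 3 we first build a non-ergodic sequence that avoids small windows.

**Lemma 3.** *Suppose $\Psi(1)=\infty$. For $i\ge0$, let $q_i$ be the least of $1,2,4,\dots$ with $\psi(q_i)\le2^{-i}$. With independent standard normal $\xi_{i,u}$, put*

$$U_n=\sum_{i\ge1}\sqrt3\,2^{-i}\,\xi_{i,\;n\bmod q_i}.$$

*Its correlation function $\rho_0(n)=\sum_{i\ge1}3\cdot4^{-i}\,1\{q_i\mid n\}$ has nonsingular covariance matrices, and $1-\rho_0(n)\ge\psi(n)^2$ for $n\ge1$. For every $x\in\mathbb R$ and $\Lambda>0$,*

$$P\Big(\min_{1\le n\le N}|U_n-x|\le\Lambda/N\Big)\to0.\tag{3.14}$$

**Proof.** Divergence forces $\psi(t)\to0$, so the $q_i$ exist. They are nondecreasing, $q_0=1$, and $q_i\to\infty$ because $\psi>0$. A level with $q_i>N$ adds independent noise to $U_1,\dots,U_N$, which proves nonsingularity. If $q_{i-1}\le n<q_i$, then $1-\rho_0(n)\ge4^{-(i-1)}\ge\psi(n)^2$.

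Put $\theta_i=2^i/q_i$. If $t\ge1$ and $\psi(t)\le2^{-i}$, then $t>q_i/2$. Hence $1/\psi(t)\le2\sum_{i\ge0}2^i1\{t>q_i/2\}$. Integrating against $t^{-2}dt$ gives

$$\sum_i\theta_i=\infty.\tag{3.15}$$

Let $\mathcal F_i$ be generated by the first $i$ levels, and let $U_n^{(i)}$ be the corresponding partial sum. The remainder has variance $4^{-i}$. The average conditional density at $x$,

$$W_i=\theta_i\sum_{u=1}^{q_i}\phi\big(2^i(x-U_u^{(i)})\big),$$

is a nonnegative martingale. We show that its limit $W_\infty$ is zero.

Given $\mathcal F_{i-1}$, the summands of $W_i$ are independent. With $z_u=2^i(x-U_u^{(i-1)})$, they equal $\theta_i\phi(z_u-\sqrt3\,\xi_{i,u})$ and have means $\theta_i\phi_2(z_u)$. Let $\zeta_u$ be the centered summands, and put $\chi(t)=e^{-t}-1+t\ge c\min(t^2,|t|)$. Fix $L$. The variable $\phi(z-\sqrt3\,\xi)$ is nondegenerate for each $z$. By compactness, for $|z_u|\le L$,

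$$E[\chi(\zeta_u)\mid\mathcal F_{i-1}]\ge c_L\min(\theta_i^2,\theta_i)\ge c_L\min(\theta_i,1)\,\theta_i\phi_2(z_u).$$

For $i\ge2$, the density of $z_u$ is at most $C2^{-i}$. Therefore

$$E\sum_u\theta_i\phi_2(z_u)1\{|z_u|>L\}\le C\int_{|z|>L}\phi_2=:\epsilon_L .$$

Conditional independence gives

$$E[e^{-W_i}\mid\mathcal F_{i-1}]=e^{-W_{i-1}}\prod_u\big(1+E[\chi(\zeta_u)\mid\mathcal F_{i-1}]\big).$$

Since $\sum_u\theta_i\phi_2(z_u)=W_{i-1}$, the last three displays imply

$$Ee^{-W_i}-Ee^{-W_{i-1}}\ge c_L\min(\theta_i,1)\big(E[W_{i-1}e^{-W_{i-1}}]-\epsilon_L\big)_+ .$$

The left sides sum to at most one. By (3.15) and bounded convergence, $E[W_\infty e^{-W_\infty}]\le\epsilon_L$. Letting $L\to\infty$ shows that $W_\infty=0$ almost surely.

Finally, fix $i$. Given $\mathcal F_i$, the expected number of $n\le N$ with $|U_n-x|\le\Lambda/N$ tends to $2\Lambda W_i$. So the upper limit of the probability in (3.14) is at most $E\min(1,2\Lambda W_i)$. Now let $i\to\infty$. □

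**Proof of Theorem 3.** (a) Ergodicity gives $\Psi(N/D(N))\to0$. So $Nh=\min\{\sqrt N,\ \Psi(N/D(N))^{-1/2}\}$ is one admissible choice. Propositions 1 and 2(B) give the classical limit for every admissible choice.

(b) Start from the function $\rho_0$ of Lemma 3, and set

$$\rho_k(n)=\rho_{k-1}(n)\,\cos^{2k}(\pi n/Q)\,\big(1-b^2+b^2\,1\{Q\mid n\}\big).$$

We first choose $b=b_k\in(0,1)$ small. We then choose $Q=Q_k$, a large power of two exceeding $k$, $q_1$ and $Q_{k-1}$. We choose $N_k$ last.

Both new factors are correlation functions with values in $[0,1]$, and they tend pointwise to one as $b\to0$ and $Q\to\infty$. By the Schur product theorem, the covariance matrices remain nonsingular. The passage to a limit therefore applies.

The limit satisfies $0\le r\le\rho_0$, so $1-|r(n)|\ge\psi(n)^2$. Also $r(n)\le\cos^{2k}(\pi n/Q_k)$, whose average over a period is $\binom{2k}k4^{-k}\to0$. Hence $D(N)=o(N)$, and the limit belongs to $\mathcal Y(\psi)$.

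From now on we work under $\rho_k$. On multiples of $Q$ we have $\rho_k=\rho_0$. Moreover,

$$\rho_k(n)=(1-b^2)\rho_{k-1}(n)\cos^{2k}(\pi n/Q)+b^2\rho_0(n)1\{Q\mid n\}.$$

As $q_1\mid Q$, the term $i=1$ in $\rho_0$ contributes $\frac34b^2\,1\{Q\mid n\}$, and all other terms are positive definite. With $a=b/2$ we may thus write

$$X_n=X_n'+a\,\xi_u\qquad(n\equiv u \bmod Q,\ \ 1\le u\le Q),$$

where the $\xi_u$ are independent standard normal variables, independent of $X'$.

*Step 1: a lower bound on the fluctuations.* We show that there is $\kappa>0$, depending on $b$ but not on $Q$, with the following property. For all large $Q$, all multiples $N$ of $Q$ and all $h\le h_0$,

$$P\big(|\hat f-E\hat f|\le\kappa/Q\big)\le\tfrac12+\tfrac1k,\qquad\hat f=\hat f_N(y).\tag{3.16}$$

Write $\hat f=\sum_uF_u(\xi_u)$, where

$$F_u(t)=\frac1{Nh}\sum_{n\le N,\ n\equiv u}g(X_n'+at),\qquad 0\le F_u\le\frac C{Qh}.$$

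Let $\xi'$ be an independent copy of $\xi$, and put $\Delta_u=F_u(\xi_u)-F_u(\xi_u')$. Condition on $X'$ and on the unordered pairs $\{\xi_u,\xi_u'\}$. If some $|\Delta_u|>2\kappa/Q$, then interchanging that pair shows that the event in (3.16) has conditional probability at most $1/2$. By (3.1), that event also implies $\hat f\ge f(y)/4$ when $Q$ is large. So it suffices to prove that

$$P\Big(\hat f\ge f(y)/4,\ \ \sum_u|\Delta_u|\le2\kappa\Big)\to0\quad\text{as }Q\to\infty,\tag{3.17}$$

uniformly in $N$ and $h$.

For $n\equiv u$, the difference $X_n'-X_u'=X_n-X_u$ has variance at most

$$\varepsilon_Q^3:=6\sum_{i:\,q_i>Q}4^{-i},$$

which tends to zero. Call $n$ *stray* if $|X_n'-X_u'|>\varepsilon_Q$. This has probability at most $\varepsilon_Q$. Let $H$ be the contribution of the stray indices to $\sum_uF_u(\xi_u')$. Given $X'$, each $g(X_n'+a\xi_u')$ has mean at most $Ch/a$. Hence $EH\le C\varepsilon_Q/a$.

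Let $J$ be the set of $u$ for which $X_u'+a\xi_u'$ is at distance more than $\varepsilon_Q$ from $I_h$. For $u\in J$, only stray indices contribute to $F_u(\xi_u')$. Therefore

$$\sum_u|\Delta_u|\ge\Sigma-H,\qquad\Sigma:=\sum_{u\in J}F_u(\xi_u).$$

Given $(X',\xi)$, the events $\{u\in J\}$ are independent. Each has probability at least $1-C(h+\varepsilon_Q)/a$. Each also has probability at least some $p_a>0$, because the excluded set lies in a fixed bounded interval. So $\Sigma$ has conditional mean at least $p_a\hat f$. On $\{\hat f\ge f(y)/4\}$, its conditional variance is at most

$$C\min\Big\{\frac{\hat f}{Qh},\ \frac{h+\varepsilon_Q}{a}\,\hat f^2\Big\}\le\frac Ca\big(Q^{-1/2}+\varepsilon_Q\big)\hat f^2 .$$

Here we use the first bound for $h\ge Q^{-1/2}$ and the second otherwise. By Chebyshev's inequality,

$$P\big(\hat f\ge f(y)/4,\ \Sigma<p_af(y)/8\big)\to0$$

uniformly in $N$ and $h$. Together with $EH\to0$, this gives (3.17) for $\kappa=p_af(y)/32$. We now fix $Q$ so that (3.16) holds.

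*Step 2: narrow windows are empty.* Put $\Lambda=(kQ/\kappa)^2$. On each residue class modulo $Q$, the sequence $X$ has the same law as the sequence $U$ of Lemma 3. Apply (3.14) at $x_1,\dots,x_p$ and sum over the $Q$ classes. This lets us choose a multiple $N=N_k$ of $Q$, larger than $N_{k-1}$, such that

$$P\big(X_n\in I_{\Lambda/N}\text{ for some }1\le n\le N\big)\le1/k.\tag{3.18}$$

*Step 3: conclusion.* Let $N=N_k$ and $h\le h_0$. If $Nh\ge\Lambda$, then (3.16) gives $|Z_N(y)|>k$ with probability at least $1/2-1/k$. If $Nh<\Lambda$, then (3.18) gives $\hat f=0$ with probability at least $1-1/k$. In that case $|Z_N(y)|\ge\sqrt{Nh}\,f(y)/2$ by (3.1).

For the limiting sequence $X$ and every $h\le h_0$, we obtain

$$P\Big(|Z_{N_k}(y)|\ge\min\big\{k,\ \tfrac12f(y)\sqrt{N_kh}\big\}\Big)\ge\frac12-\frac1k-2^{1-k}.$$

Every bandwidth sequence has $h(N_k)\le h_0$ eventually and $N_kh(N_k)\to\infty$. This proves (b). □
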